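# Deep Metric Learning: The Generalization Analysis for Large Galleries and a Sharp Margin Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A metric learned from $n$ identities is often used to search a gallery of $m\gg n$ unseen identities. We determine the worst-case error of this search for Euclidean embeddings that fit the training data, assuming that identities are i.i.d. and have two views each. Suppose each training query is more than $\lambda$ times as far from the other identities as from its match, plus the additive slack at which the complexity $\Lambda$ of the class is measured. For $1\le\lambda\le2$, we prove that with high probability the top-1 error is
$$O\Big(\frac{\Lambda}{n}\Big(1+\frac mn+\sqrt{\frac{\kappa m}{n}}\Big)\Big),$$
where $\kappa$ is the largest number of unit vectors in the embedding space at mutual distance above $\lambda$. For $m\ge n$, this bound (capped at one) is tight up to logarithms in every dimension. The ratio $\sqrt2$ is therefore a threshold. Above it, galleries of size nearly $n^2/\Lambda$ are safe in all dimensions. Below it, retrieval can fail at $m=n$ in dimension $O(\log n)$. No learner that fixes its similarity score before seeing the gallery can beat the quadratic limit in the worst case. For norm-bounded dropout networks with zero contrastive hinge loss, the threshold lies at the value $\gamma=3$ of the loss parameter.

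## 1 Introduction

Deep metric learning (DML) trains a network to place samples of one identity close together and samples of different identities far apart. Much of its value comes from identities that took no part in training. In face recognition or product search, a query is compared with a gallery of new items, and the search succeeds only if the true match beats every one of them. The gallery may be far larger than the training set.

Generalization analysis for DML usually concerns a single random pair. Huai et al. [2019] bound the pairwise generalization gap of a Siamese network with dropout at the rate $n^{-1/2}$. Their bound is expressed through $\lfloor n/2\rfloor$ independent pairs, although training uses quadratically many. A union bound over $m$ distractors makes such a guarantee vacuous at $m\approx\sqrt n$, and even a fast rate of $1/n$ reaches only $m\approx n$.

There is a real obstacle at this point. A kind of item with probability about $1/n$ may be missing from the training set. If the network maps it to a *hub*, a point close to most queries, then one such item in the gallery spoils almost every search. Pairwise risk barely registers this failure.

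In this paper, we show how far Euclidean geometry removes the obstacle. Queries that share a hub must lie fairly close to each other, and this is visible in the training data even when the hub is not. We work with i.i.d. identities, each represented by two views, and prove three results.

First, we bound the retrieval error of the unmodified embedding for all gallery sizes at once (Theorem 1). For a class of given complexity, the embedding dimension and the ratio margin enter only through the size of a spherical code. When the ratio exceeds $\sqrt2$, an embedding that separates $n$ identities handles nearly $n^2/\Lambda$ distractors.

Second, we apply the bound to the dropout networks of Huai et al. [2019] (Theorem 2). For networks with zero contrastive loss and bounded norm product, the quadratic guarantee holds at all widths when $1\le\gamma<3$, and it is false when $\gamma>3$.

Third, we prove lower bounds that match up to logarithms for $m\ge n$. One shows that the bound for separating embeddings is tight for every dimension and ratio (Theorem 3). The other shows that the quadratic limit applies to every learner of pairwise scores (Theorem 4).

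## 2 Preliminary

**Retrieval.** An *identity* is a pair $z=(x,x^+)\in\mathcal X^2$ of views, called its anchor and its partner. The training set $z_1,\dots,z_n$, with $n\ge2$, is drawn i.i.d. from an arbitrary distribution $\mu$. Different draws count as different classes. For an embedding $f:\mathcal X\to\mathbb R^h$, put
$$d_f(x,x')=\|f(x)-f(x')\|,\qquad r_f(z)=d_f(x,x^+).$$
Given fresh independent draws $z,z_1',\dots,z_m'$, the *retrieval error* with $m$ distractors is
$$\mathcal R_m(f)=\Pr\big[\,d_f(x,x_j'^+)\le r_f(z)\text{ for some }j\le m\,\big].$$

**Margins.** Fix a ratio $\lambda\in[1,2]$ and a slack $\eta\ge0$. For $t\in\{0,\eta\}$, we say that

- $z'$ *$t$-defeats* $z$ if $d_f(x,x'^+)\le r_f(z)+t$;
- $z'$ *$t$-crowds* $z$ if $d_f(x,x')\le\lambda r_f(z)+t$.

We omit $t$ when it is zero. On a list of identities, let $A_f^t$ be the graph that joins two distinct positions when one $t$-defeats the other. Define $B_f^t$ in the same way from crowding. We write $e_J(\Gamma)$ for the number of edges of a graph $\Gamma$ inside a vertex set $J$.

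A set $J\subseteq[n]$ of training positions is *clean* for $f$ if $e_J(A_f^\eta)=0$. For such a set, let
$$\hat e=1-|J|/n,\qquad \hat c=e_J(B_f^\eta)/n.$$
For example, if $J$ consists of the identities that no other training identity $\eta$-defeats, then $\hat e$ is the training top-1 error with slack $\eta$. We say that $f$ *separates* the training set if $A_f^\eta$ and $B_f^\eta$ have no edges on it. In that case we may take $\hat e=\hat c=0$.

**Complexity.** Let $N=2n^2$. A class $\mathcal F$ of embeddings has *entropy at most $H$* if, for every list of $N$ identities, some family of at most $e^H$ graphs has the following property. For each $f\in\mathcal F$, it contains a graph between $A_f^0$ and $A_f^\eta$, and a graph between $B_f^0$ and $B_f^\eta$. A finite class has entropy at most $\log(2|\mathcal F|)$, even with $\eta=0$. We make the usual measurability assumptions for suprema over $\mathcal F$. The letters $c$ and $C$ denote positive absolute constants.

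**Geometry.** Let $\kappa=\kappa(h,\lambda)$ be the largest number of unit vectors in $\mathbb R^h$ with pairwise distances greater than $\lambda$. Then
$$\kappa\le\frac{\lambda^2}{\lambda^2-2}\ \ (\lambda>\sqrt2),\qquad \kappa=h+1\ \ (\lambda=\sqrt2),\qquad \kappa\ge\big\lfloor e^{(2-\lambda^2)^2h/16}\big\rfloor\ \ (\lambda<\sqrt2).\tag{1}$$
The first two facts are classical [Rankin, 1955]. The third follows by applying Hoeffding's inequality and a union bound to random sign vectors.

## 3 Generalization Analysis for Retrieval

**Theorem 1. (Generalization Bound for Large Galleries)** *Let $\mathcal F$ be a class of maps into $\mathbb R^h$ with entropy at most $H$. Let $\delta\in(0,1)$ and $\Lambda=H+\log(n^5/\delta)$. With probability at least $1-\delta$, for all $f\in\mathcal F$, all sets $J$ clean for $f$, and all $m\ge1$,*
$$\mathcal R_m(f)\le1536\,\min\Big\{m\varepsilon,\ \Big(1+\frac mn\Big)\varepsilon+\sqrt{\frac{\kappa m}{n}\,\varepsilon(\varepsilon+\hat c)}\Big\},\qquad \varepsilon=\hat e+\frac\Lambda n.\tag{2}$$

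The proof uses two lemmas. The first is a margin version of the cone argument of Stone [1977].

**Lemma 1.** *If a set of identities is defeated by one common identity and spans no edge of $B_f^0$, then it has at most $\kappa$ members.*

*Proof.* Let $z'$ defeat every member $z_i$, and put $v_i=f(x_i)-f(x'^+)$. Then $\|v_i\|\le r_f(z_i)$. Since no member crowds another,
$$\|v_i-v_j\|>\lambda\max\{\|v_i\|,\|v_j\|\}\qquad(i\ne j).$$
We may assume there are at least two members. Then no $v_i$ is zero, because $\lambda\ge1$.

Suppose $\|v_i\|\ge\|v_j\|$. The convex function $s\mapsto\|v_i-sv_j\|$ is larger at $s=1$ than at $s=0$, so it increases for $s\ge1$. Taking $s=\|v_i\|/\|v_j\|$ shows that the normalized vectors are more than $\lambda$ apart. □

The second lemma says that a sample detects every large subgraph of bounded degree, even after some sampled vertices are discarded. Let $\nu_D(\Gamma)$ be the largest number of edges in a subgraph of $\Gamma$ with maximum degree at most $D$.

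**Lemma 2.** *Fix at most $e^H$ graphs on $[N]$, and let $I$ be a uniformly random $n$-subset of $[N]$. With probability at least $1-32\delta/n$, each of these graphs $\Gamma$ satisfies*
$$\nu_D(\Gamma)\le16N\,e_J(\Gamma)+32N(D+2n)\,\frac{n-|J|+\Lambda}{n}$$
*for all integers $D\ge1$ and all $J\subseteq I$.*

*Proof.* We use Janson's inequality [Janson et al., 2000, Theorem 2.14]. Let $X$ count the edges of a fixed graph inside a set that contains each vertex independently with probability $p$. Then
$$\Pr[X\le\mathbb EX/2]\le\exp\big(-(\mathbb EX)^2/(8\bar\Delta)\big).$$
Here $\bar\Delta$ is the sum of $p^{|e\cup e'|}$ over ordered pairs of intersecting edges, including $e=e'$.

It suffices to treat $D\le N$. Fix $\Gamma$, $D$ and $k\in\{0,\dots,n\}$. Choose a subgraph $\Gamma'$ attaining $\nu=\nu_D(\Gamma)$, and let $X$ count its edges with $p=1/(4n)$. Then $\mathbb EX=p^2\nu$ and $\bar\Delta\le p^2\nu(1+2pD)$. Call the triple $(\Gamma,D,k)$ *large* if
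$$p^2\nu\ge8(1+2pD)(k+\Lambda).$$
For a large triple, $\Pr[X\le p^2\nu/2]\le e^{-k-\Lambda}$.

Let $\mathcal E$ be the event that some $J\subseteq I$ with $|I\setminus J|=k$ has $e_J(\Gamma')\le p^2\nu/2$. Generate the random set defining $X$ in two rounds. First select each vertex with probability $2p=n/N$, and then delete each selected vertex with probability $1/2$.

The first round selects exactly $n$ vertices with probability at least $1/(N+1)$, since $n$ is the mode of its size. Conditionally on this, the selected set is distributed as $I$. If it satisfies $\mathcal E$, the second round deletes the $k$ vertices outside a witnessing set $J$ with probability $2^{-k}$, and then $X\le p^2\nu/2$. Thus a large triple has
$$\Pr[\mathcal E]\le(N+1)(2/e)^ke^{-\Lambda}.$$
Since $\sum_k(2/e)^k<4$, the sum over all large triples is at most $4N(N+1)e^{H-\Lambda}\le32\delta/n$.

Outside these events, all $\Gamma$, $D$ and $J$ satisfy
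$$p^2\nu_D(\Gamma)\le2e_J(\Gamma)+8(1+2pD)(n-|J|+\Lambda).$$
Multiplying by $p^{-2}=8N$ gives the claim. □

*Proof of Theorem 1.* Extend the training set to an i.i.d. list $z_1,\dots,z_N$, and form all graphs on this list. By exchangeability, the training positions may be treated as a uniformly random $n$-subset. Apply Lemma 2 to the family in the definition of entropy, and note that $\nu_D$ and $e_J$ are monotone in the graph. We obtain an event $\mathcal G$, of probability at least $1-32\delta/n$, on which
$$\nu_D(A_f^0)\le32N(D+2n)\varepsilon,\qquad \nu_D(B_f^0)\le16Nn\hat c+32N(D+2n)\varepsilon\tag{3}$$
for all $f$, all clean $J$ and all $D\ge1$.

Fix $f$, $J$ and $m\le n^2$. Let $\beta$ denote the minimum in (2), and let $\Psi$ denote the square root in (2). Let $a_i$ be the number of positions $j\ne i$ that defeat $i$, and set
$$\Phi=\frac1N\sum_{i=1}^N\min\Big\{1,\frac{ma_i}{N}\Big\}.$$
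We claim that $\Phi\le192\beta$ on $\mathcal G$.

Taking $D=N$ in (3) gives $\sum_ia_i\le2\nu_N(A_f^0)\le128N^2\varepsilon$, so $\Phi\le128m\varepsilon$. For the other term of the minimum we may assume $\Psi\le1$, since $\Phi\le1$.

*Step 1: Removing crowded queries.* Fix an integer $D\ge1$ and a subgraph attaining $\nu_D(B_f^0)$. Let $U$ be the set of vertices of degree less than $D$ in this subgraph. Counting degrees and using (3),
$$\frac{N-|U|}{N}\le\frac{2\nu_D(B_f^0)}{ND}\le64\varepsilon+\frac{128\,n(\varepsilon+\hat c)}{D}.\tag{4}$$
By maximality, the subgraph contains every edge of $B_f^0$ inside $U$. Hence $B_f^0$ restricted to $U$ has maximum degree at most $D-1$, and $U$ splits into $D$ independent sets. By Lemma 1, each position in $[N]$ defeats at most $\kappa D$ members of $U$. This includes positions outside $U$, so no gallery item has to be removed.

*Step 2: Counting defeats.* For each $i\in U$, keep edges to $\min\{a_i,\lceil N/m\rceil\}$ of the positions that defeat it. Each edge is kept at most twice. The resulting subgraph of $A_f^0$ has maximum degree at most $\kappa D+\lceil N/m\rceil\le\kappa D+2N/m$. By (3),
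$$\sum_{i\in U}\min\{a_i,N/m\}\le64N\big(\kappa D+2N/m+2n\big)\varepsilon.$$
Multiplying by $m/N^2$ and adding (4) gives
$$\Phi\le192\varepsilon+\frac{64\,m\varepsilon}{n}+\frac{128\,n(\varepsilon+\hat c)}{D}+\frac{32\,\kappa m\varepsilon D}{n^2}.$$
Put $D_0=2n(\varepsilon+\hat c)/\Psi$. Since $n\varepsilon\ge\Lambda\ge1$, we have $D_0\ge1$. Choose $D=\lceil D_0\rceil\le2D_0$. The last two terms are then at most $64\Psi$ and $128\Psi$, which proves the claim.

*Step 3: Passing to the population.* Condition on a training set for which (2) fails, and fix a witness $(f,J,m)$. Then $m\le n^2$, since otherwise $\beta>1$.

Choose a query and $m$ distractors uniformly without replacement from the $N-n\ge n^2+1$ added positions. Let $T\in[0,1]$ be the probability, over this choice alone, that the query is defeated. A union bound and $N-n-1\ge N/2$ give
$$T\le\frac1{N-n}\sum_{i>n}\min\Big\{1,\frac{ma_i}{N-n-1}\Big\}\le4\Phi.$$
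So $T\le768\beta$ on $\mathcal G$.

On the other hand, the conditional mean of $T$ is $\mathcal R_m(f)>1536\beta$. Hence $T>768\beta$ with conditional probability at least $768\beta\ge768/n$. It follows that
$$\frac{768}{n}\Pr[(2)\text{ fails}]\le\Pr[\mathcal G^c]\le\frac{32\delta}{n}.\qquad\square$$

**Observations.** Suppose that $f$ separates the training set and $\Lambda\le n$. Theorem 1 gives $\mathcal R_m(f)\le C(\Lambda/n+\sqrt{m/m^*})$ for $m\le m^*$, where $m^*$ is as follows.

| Size of the spherical code | Gallery size $m^*$ |
|---|---|
| $\kappa\le n/\Lambda$ | $n^2/\Lambda$ |
| $n/\Lambda\le\kappa\le n^2/\Lambda$ | $n^3/(\kappa\Lambda^2)$ |
| $\kappa\ge n^2/\Lambda$ | $n/\Lambda$ |

Theorem 3 shows that all three rows are tight up to logarithms.

- *The margin.* For fixed $\lambda>\sqrt2$, the number $\kappa$ is bounded, so $m^*$ has order $n^2/\Lambda$ in every dimension.
- *The output width.* At $\lambda=\sqrt2$, the quadratic size persists up to dimension about $n/\Lambda$. For fixed $\lambda<\sqrt2$, dimension $O(\log n)$ already reaches the last row.
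- *Top-$k$ retrieval.* Let $a(z)$ be the probability that one distractor defeats $z$. By Markov's inequality, the top-$k$ error is at most $\mathbb E\min\{1,ma(z)/k\}\le\frac e{e-1}\mathcal R_{\lceil m/k\rceil}(f)$. The gallery may therefore be $k$ times larger.

## 4 Deep Metric Learning with Dropout

We now consider the networks of Huai et al. [2019]. Suppose that all inputs have norm at most $R$. Let the activation $\sigma$ be 1-Lipschitz and positively homogeneous, as ReLU is. Fix a depth $L$ and any layer widths. The embedding is the mean network
$$f(x)=\mathbb E_M\Big[(W^L\odot M^L)\,\sigma\big(\cdots\sigma((W^1\odot M^1)x)\big)\Big],$$
where the mask entries are independent and those of $M^l$ are Bernoulli with retention rate $\rho^l$. Let $\mathcal F_P$ contain all such networks with
$$R\prod_{l=1}^L\sqrt{\rho^l}\,\|W^l\|_F\le P.$$
This product is the variable part of their adaptive dropout regularizer. Both the weights and the retention rates may be learned.

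Their contrastive hinge loss is $\max\{0,1+y(d_f^2-\gamma)\}$, where $y=1$ for a similar pair and $y=-1$ for a dissimilar one. We apply it to all pairs among the $2n$ training views.

**Theorem 2. (The Threshold $\gamma=3$)**

*(a) For $0<\eta\le P$, the class $\mathcal F_P$ has entropy at most $CL(P/\eta)^2\log^2(nP/\eta)$.*

*(b) Let $1\le\gamma<3$ and $P\ge1$. With probability at least $1-\delta$, every $f\in\mathcal F_P$ with zero training loss satisfies, for all $m\ge1$,*
$$\mathcal R_m(f)\le C_\gamma\Big(\frac1n+\frac m{n^2}\Big)\Big(LP^2\log^2(nP)+\log\frac1\delta\Big),$$
*where $C_\gamma$ depends only on $\gamma$.*

*(c) Let $\gamma>3$. For each $n$, there are a distribution and a one-layer network $f\in\mathcal F_P$ with $h,P^2=O_\gamma(\log n)$ such that $f$ has zero training loss with probability at least $5/8$, but $\mathcal R_n(f)\ge1/6$.*

*Proof.* (a) Let $\mathcal U$ consist of the scalar depth-$L$ networks without dropout whose layers have Frobenius norm at most one, each divided by $R$. Golowich et al. [2018, Theorem 1] prove that, for any $s$ inputs and independent uniform signs $\epsilon_i$,
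$$\mathbb E\sup_{u\in\mathcal U}\sum_{i\le s}\epsilon_iu(x_i)\le\big(\sqrt{2L\log2}+1\big)\sqrt s.$$
The same bound holds for the convex hull $\operatorname{conv}\mathcal U$.

For $f\in\mathcal F_P$ and $g\in\mathbb R^h$, homogeneity gives $\langle g,f(\cdot)\rangle=b(g)u_g(\cdot)$, where $u_g\in\operatorname{conv}\mathcal U$ and
$$b(g)=R\,\mathbb E_M\Big[\|(W^L\odot M^L)^\top g\|\prod_{l<L}\|W^l\odot M^l\|_F\Big].$$
Let $g$ be standard Gaussian. Independence and Jensen's inequality give $\mathbb Eb(g)\le P$, and
$$d_f(x,x')=\sqrt{\pi/2}\;\mathbb E_g\big[b(g)\,|u_g(x)-u_g(x')|\big].$$
In particular $d_f\le3P$. Since $0\in\mathcal U$, the contraction principle now yields
$$\mathbb E\sup_f\sum_{i\le s}\epsilon_id_f(x_i,x_i')\le\sqrt{\pi/2}\,P\;\mathbb E\sup_{u\in\operatorname{conv}\mathcal U}\sum_{i\le s}\epsilon_i|u(x_i)-u(x_i')|\le CP\sqrt{Ls}.$$
If the $s$ pairs are shattered with margin $\alpha$, the left side is at least $s\alpha$. The fat-shattering dimension of $\{d_f\}$ therefore satisfies $\operatorname{fat}(\alpha)\le CLP^2/\alpha^2$.

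We next use the standard covering bound [Anthony and Bartlett, 1999, Theorem 12.8]. For $0<\alpha\le b$, a class with values in $[0,b]$ has, on any $s$ points, an $\ell_\infty$ cover of radius $\alpha$ whose size has logarithm at most $C(1+\operatorname{fat}(\alpha/4))\log^2(2sb/\alpha)$. Apply this with $\alpha=\eta/6$ to the at most $16n^4$ pairs of views in a list of $N$ identities.

For a cover element $\tilde d$, join two identities if, in either order,
$$\tilde d(x,x')\le\lambda\tilde d(x,x^+)+\eta/2.$$
When $\tilde d$ is within $\eta/6$ of $d_f$, this graph lies between $B_f^0$ and $B_f^\eta$, because $1+\lambda\le3$. Replacing $x'$ by $x'^+$ and $\lambda$ by $1$ gives a graph between $A_f^0$ and $A_f^\eta$.

(b) Zero loss means that similar pairs have distance at most $\sqrt{\gamma-1}$ and dissimilar pairs have distance at least $\sqrt{\gamma+1}$. Since $2(\gamma-1)<\gamma+1$, there are $\lambda\in(\sqrt2,2]$ and $\eta\in(0,1]$, depending only on $\gamma$, with
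$$\lambda\sqrt{\gamma-1}+\eta<\sqrt{\gamma+1}.$$
So $f$ separates the training set. Combine Theorem 1 with (1), part (a), and $\sqrt{m/n}\le1+m/n$.

(c) Choose $\lambda$ with $\sqrt{(\gamma+1)/(\gamma-1)}<\lambda<\sqrt2$. Then choose $\xi\in(0,1]$ so small that $t=\sqrt{\gamma-1}/(1+\xi)$ satisfies $t\lambda\ge\sqrt{\gamma+1}$. By (1), dimension $h=O_\gamma(\log n)$ admits $4n^2$ unit vectors at mutual distance above $\lambda$.

Let an identity be $(0,0)$ with probability $1/(4n)$. Otherwise let it be $(v,(2+\xi)v)$, with $v$ uniform among these vectors. Take $f(x)=tx$ and $\rho^1=1$, so that we may take $R=3$ and $P=3t\sqrt h$.

With probability at least $1-1/4-1/8$, the training set contains neither $(0,0)$ nor a repeated $v$. Similar pairs then have distance $\sqrt{\gamma-1}$. By the convexity argument in Lemma 1, dissimilar pairs have distance above $t\lambda$. Hence the loss is zero. However, $(0,0)$ defeats every other identity, so
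$$\mathcal R_n(f)\ge\Big(1-\frac1{4n}\Big)\big(1-e^{-1/4}\big)\ge\frac16.\qquad\square$$

## 5 Lower Bounds

### 5.1 Tightness of the Generalization Bound

**Theorem 3. (Tightness in Every Dimension)** *Let $h\ge1$, $\lambda\in[1,2]$ and $\eta=0$. Let $V$ and $m$ be integers with $1\le V\le n$ and $m\ge n/V$. There are a distribution and a class of maps into $\mathbb R^h$, of entropy at most $CV\log n$, with the following property. With probability at least $3/4$, some $f$ in the class separates the training set and has*
$$\mathcal R_m(f)\ge c\,\min\Big\{1,\ \frac Vn\Big(1+\frac mn+\sqrt{\frac{\kappa m}n}\Big)\Big\}.$$

*Proof.* An identity is a uniform $u\in[0,1]$, with views $(u,0)$ and $(u,1)$. The construction has parameters $G\in\mathbb N$, $k\in\{1,\kappa\}$ and $a\in(0,1/2]$, subject to
$$\min\{na,\ n^2a^2/(Gk)\}\le V/8.\tag{5}$$
Divide $[0,1]$ into $G$ *hub* intervals of length $V/(8nG)$, then $Gk$ *satellite* intervals of length $a/(Gk)$, and a remainder. Choose $\xi\in(0,1]$ and unit vectors $v_1,\dots,v_k$ at mutual distance above $\lambda(1+\xi)$. Fix a unit vector $w$, and put $o_g=10\lambda gw$ for $g\in[G]$. Define $f_\emptyset$ as follows.

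- In hub $g$, both views map to $o_g$.
- In satellite $(g,j)$, the anchor maps to $o_g+v_j$ and the partner to $o_g+(2+\xi u)v_j$.
- In the remainder, both views map to $-uw$.

For $E\subset[0,1]$ with $|E|\le V$, let $f_E$ agree with $f_\emptyset$, except that both views of each $u\in E$ map to $-uw$. These maps have at most $(2N+1)^V$ restrictions to any $2N$ views, which gives the entropy bound. They agree almost everywhere, so they all have the same retrieval error.

Let $E$ consist of the training identities that lie in a hub or share a satellite with another training identity. By (5), $\mathbb E|E|\le V/4$, so $|E|\le V$ with probability at least $3/4$.

In that case $f_E$ almost surely separates the training set. An identity mapped to $-uw$ has $r_{f_E}=0$, and no other identity shares its location. A satellite identity has $r_{f_E}\le1+\xi\le2$. Its anchor is more than $2\lambda$ from every view outside its group. It is also more than $\lambda(1+\xi)$ from the views in the other satellites of its group, by the convexity argument in Lemma 1.

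We make two choices of parameters, both satisfying (5). First, take $k=\kappa$, $G=\lceil mV/n\rceil\le2mV/n$, and
$$a=\max\Big\{\frac V{8n},\ \min\Big\{\frac12,\frac1n\sqrt{\frac{VG\kappa}{8}}\Big\}\Big\}.$$
Hub $g$ defeats every satellite identity of group $g$. Therefore
$$\mathcal R_m(f_E)\ge a\big(1-e^{-1/16}\big)\ge c\min\Big\{1,\frac Vn\Big(1+\sqrt{\frac{\kappa m}n}\Big)\Big\}.$$

Second, take $k=1$, $a=1/2$ and $G=\lceil2n^2/V\rceil\le3n^2/V$. Every identity in the lower half of a satellite interval defeats every identity in its upper half. Therefore
$$\mathcal R_m(f_E)\ge\tfrac14\big(1-e^{-m/(4G)}\big)\ge c\min\{1,mV/n^2\}.$$
The better of the two choices proves the theorem. □

### 5.2 A Limit for All Learners

Theorem 3 concerns the worst separating embedding in a class. We now allow any randomized learner that turns the training set into a dissimilarity score $d(x,x')$, which need not be a metric. Its retrieval error is defined as in Section 2, with $d$ in place of $d_f$.

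**Theorem 4. (Minimax Lower Bound)** *Let $1\le V\le n$ and $m\ge1$ be integers. There is a class $\mathcal F$ of linear maps into $\mathbb R$, with $\log|\mathcal F|\le V\log(9n/V)$, such that for every learner some distribution satisfies both of the following.*

1. *Some $f\in\mathcal F$ has $\mathcal R_m(f)=0$ and almost surely separates the training set, for every $\lambda$ and with $\eta=0$.*
2. *The expected retrieval error of the learner is at least $\frac18\min\{1,mV/(64n^2)\}$.*

*Proof.* Put $s=\lceil n/V\rceil$, $Q=4s+1$ and $K=8s^2$. Divide the cells $1,\dots,VK$ into $V$ blocks of $K$ cells. An input is a pair $(t,X)$, where $t$ is a cell and $X\in[0,1]^{V\times Q}$ vanishes outside the row of the block of $t$. The class consists of
$$f_\theta(t,X)=2t+\sum_{i\le V}X_{i,\theta_i},\qquad\theta\in[Q]^V.$$
Its size is as claimed, since $Q\le9n/V$.

We choose the distribution at random. Draw $\theta$ uniformly. For each cell $t$ in block $i$, independently and uniformly draw a template in $[0,1]^Q$, a nuisance coordinate $j_t\in[Q]\setminus\{\theta_i\}$, and two values $\alpha_t^0,\alpha_t^1\in[0,1]$.

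An identity consists of a uniform cell $t$, a uniform $y\in[0,1]$ and a fair bit $b$. Both of its views use the template of $t$, with coordinate $\theta_i$ replaced by $y$. Coordinate $j_t$ is set to $\alpha_t^b$ in the anchor and to $\alpha_t^{1-b}$ in the partner. The map $f_\theta$ sends both views to $2t+y$, which proves the first assertion.

Call a distractor a *rival* if it has the cell of the query and the opposite bit. Independently of the distribution, the training set and the query, a rival exists with probability
$$1-\Big(1-\frac1{2VK}\Big)^m\ge\frac12\min\Big\{1,\frac{mV}{64n^2}\Big\}.$$
Condition on this event. Let $x$ be the query anchor, lying in cell $t$ of block $i$, and let $x^-$ be the partner view of the first rival. Then $x^+$ is $x$ with coordinate $j_t$ resampled uniformly. Likewise, $x^-$ is $x$ with coordinate $\theta_i$ resampled uniformly.

Let $\mathcal H$ be the event that the query and the training identities in block $i$ occupy distinct cells, and that none of these training identities has nuisance coordinate $j_t$. A union bound gives
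$$\Pr[\mathcal H^c]\le\frac{s^2}{2K}+\frac sK+\frac s{Q-1}<\frac12.$$

Condition further on $\mathcal H$, the occupied cells, the training data outside block $i$, and the nuisance coordinates of the training cells in block $i$. The pair $(\theta_i,j_t)$ is then uniform over ordered pairs of distinct coordinates that avoid those nuisance coordinates.

Given this pair, the rows of $x$ and of the training anchors in block $i$ are independent and uniform. Each training partner resamples its own nuisance coordinate. The joint law of $x$ and the training set thus does not depend on $(\theta_i,j_t)$.

Consequently $x^+$ and $x^-$ are exchangeable given $x$ and the training set. The learned score satisfies $d(x,x^-)\le d(x,x^+)$ with conditional probability at least $1/2$. Multiplying the three probabilities gives the second assertion on average over the random distribution, and hence for some fixed distribution. □

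Theorems 1 and 4 together settle the following minimax problem up to logarithms. Fix $\lambda>\sqrt2$ and $m\ge n$. Consider classes of log-cardinality $V\ge1$ that contain an embedding which separates the training set almost surely. The minimax retrieval error is $\tilde\Theta(\min\{1,mV/n^2\})$, and any learner that returns a separating member of the class attains it.

## 6 Related Work

The closest work falls into three groups.

(1) **Bounds on pairwise risk.** These have been obtained through U-processes [Clémençon et al., 2008; Vogel et al., 2018], Rademacher complexity [Cao et al., 2016; Huai et al., 2019] and robustness [Bellet and Habrard, 2015]. Kozdoba and Mannor [2021] give dimension-free bounds for nonlinear embeddings. None of these rates is faster than $1/n$, so a union bound over distractors stops at $m\approx n$. The term $m\varepsilon$ in (2) is a bound of this classical kind.

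(2) **Contrastive learning with many negatives.** Lei et al. [2023] obtain logarithmic dependence on the number of negatives, and Whiteley [2026] studies similarity search under the InfoNCE loss. Both assume independent training tuples, each with its own negatives. Hieu and Ledent [2025] build tuples from one shared sample, and their effective sample size is at most the sample size divided by the number of negatives. Hieu and Ledent [2026] refine that analysis for very many classes. In our setting, the test gallery can exceed the entire training sample.

(3) **Evaluation of a fixed system.** Zheng et al. [2018] extrapolate classification accuracy to more classes by estimating the distribution of the probability of beating one competitor. Fogliato et al. [2023] and Conti and Clémençon [2024] study the uncertainty of verification error rates. Theorem 1 differs in being a finite-sample bound that holds uniformly over a class of embeddings trained on the same data.

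Several ingredients are known. Hubs were studied by Radovanović et al. [2010], and distance ratios are a familiar matching criterion [Lowe, 2004]. Lemma 1 adapts the idea of Stone [1977]. Lemma 2 combines Janson's inequality with two-round exposure, both standard for random graphs [Janson et al., 2000], and Step 3 is a ghost-sample argument. The route from Rademacher complexity to uniform covers follows Srebro et al. [2010]. To our knowledge, the threshold at $\sqrt2$ for retrieval, the three gallery regimes and the matching lower bounds are new.

## 7 Conclusions

For i.i.d. identities with two views, we have determined up to logarithms how large a gallery a separating Euclidean embedding can handle in the worst case. For a class of fixed complexity, the answer ranges from linear to quadratic in the training size and is governed by a spherical code. For norm-bounded networks with zero contrastive hinge loss, the width-free quadratic guarantee holds for $1\le\gamma<3$ and fails for $\gamma>3$.

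The constants are not optimized, and the training error enters (2) with a constant factor, so the bound is most informative near interpolation. We do not prove that the dependence on depth or retention rates in Theorem 2 is optimal. Theorem 4 does not apply to learners that can train on the test gallery.
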